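# A Multistage Relaxation for Appointment Scheduling with Independent Durations and Arbitrary Linear Underage Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider setting appointment dates for a fixed sequence of jobs with bounded integer random durations and convex piecewise linear costs with integer break points. The polynomial time algorithms of Begen and Queyranne [2011] and Ge et al. [2014] require an inequality between the cost slopes of each two consecutive jobs. We show that this inequality can be dropped at every job whose underage cost is linear and at which the past durations are independent of the future ones. In particular, for independent durations, the problem with arbitrary linear underage costs and convex overage costs is solvable exactly in time polynomial in the number of jobs and the largest duration, although its objective need not be convex. The proof replaces the two-stage convex relaxation by a multistage one. We also show that linearity cannot simply be omitted: with independent durations and two-piece convex underage costs, the problem is strongly NP-hard.

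**Subject Classifications:** Scheduling; Stochastic Programming; Dynamic Programming; Discrete Convexity; Computational Complexity

**Area of Review:** Optimization

## 1 Introduction

In the appointment scheduling problem, $n$ jobs with random durations are served by one processor in a prescribed order. Each job is given an appointment date in advance and starts as soon as that date has arrived and its predecessor is complete. If job $i$ ends before the next appointment, the idle time is charged through an underage cost $u_i(\cdot)$. If it ends later, the delay is charged through an overage cost $o_i(\cdot)$. The goal is to minimize the expected total cost. Booking surgeries in an operating room is the standard application.

Begen and Queyranne [2011] solved the problem with integer durations for linear costs that are $\alpha$-monotone. Ge et al. [2014] extended this to convex piecewise linear costs satisfying

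$$\underline u_i+\underline o_i\ \ge\ \bar u_{i+1},\qquad i=1,\dots,n-1, \tag{1}$$

where a lower bar denotes the smallest slope and an upper bar the largest. Their algorithm uses polynomially many expected cost evaluations. For independent durations bounded by $\bar p$, it runs in $O(n^9\bar p^2\log\bar p)$ time. (These are Theorems 5 and 6 of their 2011 manuscript, whose numbering we use.) Condition (1) is a real restriction. It can fail as soon as a routine job is followed by one after which idle time is expensive, and the objective can then be nonconvex.

We improve these two theorems as follows.

- We require the $i$th inequality in (1) only if $u_i$ is nonlinear or the first $i$ durations are not independent of the remaining ones. Under this weaker hypothesis, polynomially many expected cost evaluations still suffice (Theorem 2).

- For independent durations and linear underage costs, no relation among the slopes is needed. The overage costs may be any convex piecewise linear functions of the model, and an optimal schedule is found in $O(n^8\bar p^2\log\bar p)$ operations (Theorem 3). If the overage slopes are positive, every integer schedule that is optimal in its unit $\ell_\infty$-neighborhood is globally optimal (Theorem 4).

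- For independent durations without (1), the problem is strongly NP-hard when each underage cost has two pieces, even if all underage slopes lie in $[1,1+\gamma]$ for a fixed $\gamma>0$ (Theorem 5).

Section 2 sets up the model. Section 3 develops the relaxation and the algorithms, Section 4 proves the hardness result, and Section 5 concludes.

We first review the most closely related work. The linear form of (1) is also assumed in later models, such as that of Jiang et al. [2017]. Heterogeneous underage rates have been studied in the robust model by Schulz and Udwani [2019], who give a constant-factor approximation. We know of no published exact polynomial algorithm for the stochastic model with unrestricted linear rates.

Our relaxation modifies that of Ge et al. [2014], in which the processor may postpone jobs after seeing all durations. We let it see only the durations of completed jobs. The analysis uses ideas from inventory theory. The threshold argument is the classical one for base-stock policies, and Gong et al. [1994] reduced a planned lead time problem, with a penalty only for exceeding the total lead time, to the model of Clark and Scarf [1960]. Chen et al. [2018] convexify problems whose decisions are truncated by exogenous random variables, by letting the truncated decision adapt to the realization. Our relaxation is in the same spirit, but here the truncating variables are completion times, which depend on the earlier decisions. Propagating $L^\natural$-convexity through a dynamic program follows Zipkin [2008].

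## 2 The Model and Integer Schedules

Job $i$ has random duration $p_i$. Job 1 starts at time 0, and a dummy job $n+1$ marks the end of the session. A schedule is a vector $A=(A_2,\dots,A_{n+1})\in\mathbb R^n$. It determines start and completion times by

$$S_1=0,\qquad C_i=S_i+p_i,\qquad S_{i+1}=\max(C_i,A_{i+1}).$$

The problem is

$$(\mathrm P)\qquad \min_A\ g(A):=\mathbb E\sum_{i=1}^n\big\{o_i(S_{i+1}-A_{i+1})+u_i(S_{i+1}-C_i)\big\}.$$

We call the $i$th summand the cost of *stage* $i$. An *expected cost evaluation* is the computation of $g$ at one vector. The following two assumptions hold throughout.

**Assumption 1.** Every $p_i$ takes values in $\{0,1,\dots,\bar p\}$, where $\bar p\ge2$.

**Assumption 2.** The functions $u_i,o_i:\mathbb R_+\to\mathbb R_+$ are convex, non-decreasing and piecewise linear, and vanish at 0. Each is given by a finite list of integer break points and rational slopes.

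Put $h=n\bar p$ and $\mathcal B=\{0,\dots,h\}^n$. The next lemma is known (Begen and Queyranne [2011]; Ge et al. [2014, Theorem 1]). We include a proof by standard threshold rounding.

**Lemma 1.** *(P) has an optimal solution in $\mathcal B$.*

**Proof.** Let $A\in\mathbb R^n$ and $\theta\in[0,1)$. Under the schedule $A^\theta=\lfloor A+\theta\mathbf 1\rfloor$, the start and completion times are $\lfloor S_i+\theta\rfloor$ and $\lfloor C_i+\theta\rfloor$. For uniform $\theta$, the difference $\lfloor x+\theta\rfloor-\lfloor y+\theta\rfloor$ lies in $\{\lfloor x-y\rfloor,\lceil x-y\rceil\}$ and has mean $x-y$. The costs are affine between consecutive integers, so $g(A)=\int_0^1g(A^\theta)\,d\theta$. Hence some integer schedule is no worse than $A$.

Now take an integer schedule and process $i=1,\dots,n$ in turn. If $A_{i+1}<0$, raise it to 0, which changes no start time and shortens a wait. If $A_{i+1}$ exceeds the largest possible value of $C_i$, lower $A_{i+1},\dots,A_{n+1}$ by the excess. This shortens the idle time of stage $i$ and changes no other term. By induction, the resulting schedule satisfies $0\le A_{i+1}\le i\bar p$. □

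We also need some discrete convex analysis. A function $f:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$ is *$L^\natural$-convex* if

$$f(x)+f(y)\ \ge\ f\big(\lceil (x+y)/2\rceil\big)+f\big(\lfloor (x+y)/2\rfloor\big)\qquad\text{for all }x,y. \tag{2}$$

Such a function is convex in each coordinate, and it remains $L^\natural$-convex when restricted to a box. We use three published facts.

- **(F1)** An $L^\natural$-convex function is submodular. A point $x$ with $f(x)<\infty$ is a minimizer if $f(x)\le f(y)$ for all $y$ with $\|y-x\|_\infty\le1$ (Murota [2003, Chapter 7]).
- **(F2)** If the effective domain has $\ell_\infty$-diameter $D$ and one of its points is given, then $f$ can be minimized with $O(d\max\{1,\log(D/2d)\})$ minimizations of submodular set functions on at most $d$ elements. Each value of these set functions is a value of $f$ (Kolmogorov and Shioura [2009]).
- **(F3)** A submodular set function on $d$ elements can be minimized with $O(d^5)$ evaluations and $O(d^6)$ further operations (Orlin [2009]).

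## 3 Multistage Relaxation and Polynomial Time Algorithm

We begin with an example of what goes wrong without (1). Let $n=2$ and $p_1=1$, and let $p_2$ be 0 or 2 with equal probability. Take $u_1(t)=o_1(t)=t$ and $u_2(t)=o_2(t)=Mt$ with $M>2$. Then

$$g(0,4)=2M+1,\qquad g(1,4)=2M,\qquad g(2,4)=M+1,$$

so $g$ is not convex. Every schedule costs at least $M$. However, the two-stage relaxation of Ge et al. [2014] has value at most 2, because under $A=(1,3)$ it may start job 2 at time $3-p_2$. The gap is unbounded, and it comes from knowing $p_2$ before job 2 starts.

We therefore allow postponement based on the past only. Write $\xi_i=(p_1,\dots,p_i)$ for a history of positive probability, with $\xi_0$ empty. Extend $u_i$ and $o_i$ by $+\infty$ to negative arguments. For $A\in\mathbb Z^n$ and $s,c\in\mathbb Z$, set $V_{n+1}=0$ and, for $i=n,\dots,1$,

$$U_i(c,A;\xi_i)=\inf_{t\in\mathbb Z}\big\{o_i(t-A_{i+1})+u_i(t-c)+V_{i+1}(t,A;\xi_i)\big\}, \tag{3}$$

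$$V_i(s,A;\xi_{i-1})=\mathbb E\big[U_i(s+p_i,A;\xi_i)\mid\xi_{i-1}\big]. \tag{4}$$

Here $s$ and $c$ are the start and completion times of job $i$, and $t$ is the start time chosen for job $i+1$. The relaxed objective is

$$G(A)=V_1(0,A).$$

All these values are finite and nonnegative. The choice $t=\max(c,A_{i+1})$ is always available, so $G(A)\le g(A)$.

**Lemma 2.** *Set $\bar u_{n+1}=0$. For every $i$ and every history:*

*(a) $V_i$ is $L^\natural$-convex in $(s,A)$. In particular, $G$ is $L^\natural$-convex.*

*(b) $V_i(s+1,A+\mathbf 1)=V_i(s,A)$.*

*(c) $V_i(s+1,A)-V_i(s,A)\ge-\bar u_i$.*

**Proof.** All three claims are trivial for $i=n+1$.

(a) For integers $a,a',b,b'$, the two numbers

$$\Big\lceil \frac{a+a'}2\Big\rceil-\Big\lceil \frac{b+b'}2\Big\rceil\qquad\text{and}\qquad\Big\lfloor \frac{a+a'}2\Big\rfloor-\Big\lfloor \frac{b+b'}2\Big\rfloor$$

sum to $(a-b)+(a'-b')$ and differ by at most one. Hence $(a,b)\mapsto\varphi(a-b)$ satisfies (2) for every convex $\varphi:\mathbb Z\to\mathbb R\cup\{+\infty\}$. If $V_{i+1}$ is $L^\natural$-convex, the expression in braces in (3) is therefore $L^\natural$-convex in $(t,c,A)$. Apply (2) to two points $(t,c,A)$ and $(t',c',A')$, bound the right side below by the corresponding values of $U_i$, and take the infimum over $t$ and $t'$. This gives (2) for $U_i$. The integer shift and the averaging in (4) preserve (2).

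(b) This follows by backward induction, replacing $t$ with $t+1$ in (3).

(c) Any $t$ that is feasible at $c+1$ is feasible at $c$, and $u_i(t-c)\le u_i(t-c-1)+\bar u_i$. So $U_i(c)\le U_i(c+1)+\bar u_i$, and we take expectations. □

Call $i\in\{1,\dots,n-1\}$ *critical* if $\underline u_i+\underline o_i<\bar u_{i+1}$, and let $K$ be the set of critical indices. The following assumption replaces (1).

**Assumption 3.** For each $i\in K$, the function $u_i$ is linear and $(p_1,\dots,p_i)$ is independent of $(p_{i+1},\dots,p_n)$.

We point out three cases in which it holds.

**Condition (1):** Here $K$ is empty and the joint distribution is arbitrary. This is the setting of Ge et al. [2014], which includes $\alpha$-monotone costs.

**Independent durations:** If the durations are independent and the underage costs are linear, the assumption holds for all slopes and all overage costs.

**Independent blocks:** The sequence consists of mutually independent blocks, with arbitrary dependence inside each block. Condition (1) holds inside the blocks, and the last job of each block has a linear underage cost.

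In general $G\ne g$ under Assumption 3. We show that the two functions nevertheless have the same minimum. For $R\ge A$, let $S^R$ and $C^R$ be the times generated by the schedule $R$, and define

$$\Phi(A,R)=\mathbb E\sum_{i=1}^n\big\{o_i(S^R_{i+1}-A_{i+1})+u_i(S^R_{i+1}-C^R_i)\big\}.$$

This is the cost of announcing the dates $A$ while holding each job until its date in $R$. Since each $o_i$ is non-decreasing, $\Phi(A,R)\ge g(R)$.

**Theorem 1.** *Suppose Assumption 3 holds. For each $A\in\mathbb Z^n$ there is a vector $R=R(A)\in\mathbb Z^n$ with*

$$A_{i+1}\le R_{i+1}\le\max_{k>i}A_k\quad\text{for all }i,\qquad R_{i+1}=A_{i+1}\quad\text{for }i\notin K,$$

*such that $t=\max(c,R_{i+1})$ attains the infimum in (3) for every $i$, $c$ and $\xi_i$. Consequently,*

$$g(R(A))\le\Phi(A,R(A))=G(A)\le g(A). \tag{5}$$

*The minimum of $G$, over $\mathbb Z^n$ or over $\mathcal B$, equals the optimal value of (P). If $A$ attains it, then $R(A)$ is optimal for (P).*

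**Proof.** We construct $R_{i+1}$ for $i=n,\dots,1$, assuming that $R_{i+2},\dots,R_{n+1}$ have the stated properties.

Suppose $i\notin K$, which includes $i=n$. By Lemma 2(c), raising a feasible $t$ by one changes the expression in (3) by at least $\underline o_i+\underline u_i-\bar u_{i+1}\ge0$. The smallest feasible $t$ is thus optimal, and we set $R_{i+1}=A_{i+1}$.

Suppose $i\in K$. By the induction hypothesis, $V_{i+1}(t,A;\xi_i)$ is the conditional expected cost of stages $i+1,\dots,n$ when job $i+1$ starts at $t$ and each later job $k$ starts at $\max(C_{k-1},R_k)$. For fixed $t$, this cost is a function of $(p_{i+1},\dots,p_n)$ alone. By independence, $V_{i+1}$ does not depend on $\xi_i$. Define

$$J_i(t,A)=o_i(t-A_{i+1})+\underline u_i\,t+V_{i+1}(t,A). \tag{6}$$

Since $u_i$ is linear, the expression in (3) equals $J_i(t,A)-\underline u_i c$ for $t\ge c$. The function $J_i(\cdot,A)$ is convex by Lemma 2(a), and it depends on neither $c$ nor $\xi_i$.

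Let $T=\max_{k>i}A_k$. If job $i+1$ starts at $t\ge T$, there is no later idle time, because all later thresholds are at most $T$. All later waits are non-decreasing in $t$, so $J_i(\cdot,A)$ is non-decreasing on $t\ge T$. It therefore has a least minimizer, which lies in $[A_{i+1},T]$. We take this minimizer as $R_{i+1}$. By convexity, $\max(c,R_{i+1})$ minimizes $J_i(\cdot,A)$ over $t\ge c$. This completes the induction.

The resulting policy generates exactly the times $S^R$, so $G(A)=\Phi(A,R)$ and (5) follows. By (5), $G$ is never below the optimal value of (P). By Lemma 1 and $G\le g$, it attains that value in $\mathcal B$. The last claim follows from (5) again. □

The algorithm is now to minimize $G$ over $\mathcal B$ and to output $R(A)$ for the minimizer $A$. The next lemma shows that this requires no information beyond values of $g$. Let $q$ be the total number of linear pieces of the functions $o_i$, $i\in K$.

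**Lemma 3.** *Under Assumption 3, for $A\in\mathcal B$, both $G(A)$ and $R(A)$ can be computed with $O\big((1+q)(1+|K|\log h)\big)$ expected cost evaluations and polynomially many further operations.*

**Proof.** *Step 1: computing $\Phi$ from $g$.* Let $0\le A\le R$ be integer vectors with $R_{i+1}=A_{i+1}$ for $i\notin K$. Then

$$\Phi(A,R)=g(R)+\sum_{i\in K}\mathbb E\big[o_i(S^R_{i+1}-A_{i+1})-o_i(S^R_{i+1}-R_{i+1})\big].$$

Fix $i\in K$ and put $\mu(t)=\mathbb E\max(C^R_i,t)$. On $\mathbb R_+$, the function $o_i$ is a linear combination of functions $(x-b)^+$, one for each piece. Moreover,

$$\mathbb E(S^R_{i+1}-\tau)^+=\mu(\max(R_{i+1},\tau))-\tau.$$

So we need two values of $\mu$ for each piece of $o_i$.

Let $T=h+\max_kR_k+b^*$, where $b^*$ is the largest break point of any cost function (0 if there is none). Then $T$ bounds all the required arguments of $\mu$, and $C_i^R\le T$. Put $\Lambda=T+h+b^*$. For $0\le t\le T$, define

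$$g^\pm(t)=g(R_2,\dots,R_i,\ t,\ \pm\Lambda,\dots,\pm\Lambda).$$

(The formula for $g$ applies to negative dates as well.) Stages $1,\dots,i$ cost the same in both schedules, and job $i+1$ starts at $\max(C_i^R,t)$ in both.

- In $g^+$, the idle time of stage $i+1$ lies in the last piece of $u_{i+1}$, and the later stages do not depend on $t$.
- In $g^-$, no stage $k>i$ has idle time, and the wait in each such stage lies in the last piece of $o_k$.

Therefore

$$g^-(t)-g^+(t)=\text{const}+\Big(\bar u_{i+1}+\sum_{k>i}\bar o_k\Big)\mu(t).$$

The coefficient is positive because $i$ is critical, and $\mu(T)=T$ determines the constant. Thus $\Phi(A,R)$ can be computed with $O(1+q)$ evaluations of $g$.

*Step 2: computing $R(A)$ from $\Phi$.* Treat the critical indices in decreasing order. Suppose $i\in K$ and $R_{i+2},\dots,R_{n+1}$ are known. For an integer $t\in[A_{i+1},h]$, set

$$A'=(0,\dots,0,\ A_{i+1}+h,\ A_{i+2}+h,\dots,A_{n+1}+h),$$
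$$R'=(0,\dots,0,\ t+h,\ R_{i+2}+h,\dots,R_{n+1}+h).$$

This pair is of the kind treated in Step 1. Under $R'$, job $i$ ends by time $h$, so job $i+1$ starts exactly at $t+h$. The stages after $i$ are translates by $h$ of those defining $V_{i+1}(t,A)$. Hence $\Phi(A',R')=J_i(t,A)+\text{const}$, where the constant does not depend on $t$. Binary search on the first differences of this convex function finds its least minimizer $R_{i+1}$ with $O(\log h)$ values of $\Phi$. Finally, $G(A)=\Phi(A,R(A))$. □

We can now state the two complexity results.

**Theorem 2.** *Under Assumptions 1–3, an optimal solution of (P) can be computed with*

$$O\big((1+q)(1+|K|\log h)\,n^6\log\bar p\big)$$

*expected cost evaluations. The number of further operations is polynomial in $n$, $\log\bar p$ and the encoding length of the costs.*

**Proof.** By Lemma 2(a), the restriction of $G$ to $\mathcal B$ is $L^\natural$-convex, and its domain has diameter $n\bar p$. By (F2) and (F3), a minimizer $A$ is found with $O(n^6\log\bar p)$ values of $G$ and $O(n^7\log\bar p)$ further operations. Lemma 3 supplies these values and $R(A)$. By Theorem 1, $R(A)$ is optimal. □

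**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the durations are independent, each given by its $\bar p+1$ probabilities. Suppose $u_i$ is linear for every critical $i$, as is the case when all underage costs are linear. Then, after the costs are tabulated on $\{0,\dots,2h\}$, (P) can be solved in $O(n^8\bar p^2\log\bar p)$ arithmetic operations.*

**Proof.** Assumption 3 holds, and (3)–(4) do not depend on the history. Fix $A\in\mathcal B$, and suppose $V_{i+1}$ is tabulated on $\{0,\dots,h+i\bar p\}$. If $i\in K$, a scan of (6) over $[A_{i+1},h]$ gives $R_{i+1}$. Substituting $t=\max(c,R_{i+1})$ in (3) gives $U_i$ on $\{0,\dots,h+i\bar p\}$. Then (4) gives $V_i$ on $\{0,\dots,h+(i-1)\bar p\}$ in $O(h\bar p)$ operations.

So $G(A)$ and $R(A)$ cost $O(n^2\bar p^2)$ operations. All table entries have polynomial length, since the product of the denominators in the input is a common denominator. As in Theorem 2, $O(n^6\log\bar p)$ values of $G$ suffice. □

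The exponent of $n$ reflects only the choice of subroutine. In exact real arithmetic, the deterministic algorithm of Ene and Nguyen [2026] minimizes a submodular function with $O(n^2\log n)$ evaluations and $n^{\omega+1}\log^{O(1)}n$ further operations, where $\omega<3$ is the matrix multiplication exponent. Using it in place of (F3) gives $O(n^5\bar p^2\log n\log\bar p)$ in Theorem 3.

The relaxation also shows that $g$ itself, although nonconvex, has no misleading local minima.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\underline o_i>0$ for all $i\in K$. If $A\in\mathbb Z^n$ satisfies $g(A)\le g(A')$ for every integer $A'$ with $\|A'-A\|_\infty\le1$, then $A$ is optimal for (P).*

**Proof.** We first show that $R(A)=A$. If not, let $i$ be the largest index with $R_{i+1}>A_{i+1}$, so $i\in K$. Let $A'$ be $A$ with $A_{i+1}$ raised by one. All later thresholds equal the dates in $A$, and hence

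$$\Phi(A,A')-g(A)=\mathbb E\big[J_i(\max(C_i,A_{i+1}+1),A)-J_i(\max(C_i,A_{i+1}),A)\big]\le0,$$

because $J_i(\cdot,A)$ is non-increasing up to $R_{i+1}$. Also $g(A')\le\Phi(A,A')-\underline o_i$. So $g(A')<g(A)$, a contradiction. Thus $R(A)=A$ and $G(A)=g(A)$.

Next we show that the map $R$ is monotone. Let $X\le Y$ be integer schedules and $i\in K$, and put $t=R_{i+1}(X)$ and $t'=R_{i+1}(Y)$. The function $J_i$ is $L^\natural$-convex in both arguments jointly, and hence submodular. So

$$J_i(t,X)+J_i(t',Y)\ \ge\ J_i(\min(t,t'),X)+J_i(\max(t,t'),Y).$$

Since $t'$ minimizes $J_i(\cdot,Y)$, the point $\min(t,t')$ minimizes $J_i(\cdot,X)$. As $t$ is the least minimizer, $t\le t'$. Monotonicity is trivial for $i\notin K$. Lemma 2(b) also gives $R(A+\mathbf 1)=R(A)+\mathbf 1$.

If $A$ were not optimal, Theorem 1 and (F1) would give an integer $X$ with $\|X-A\|_\infty\le1$ and $G(X)<G(A)$. Then

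$$A-\mathbf 1\le X\le R(X)\le R(A+\mathbf 1)=A+\mathbf 1,$$

while $g(R(X))\le G(X)<g(A)$. This contradicts the hypothesis. □

## 4 Hardness for Nonlinear Underage Costs

Theorem 3 permits nonlinear overage costs everywhere, but requires linear underage costs at the critical indices. We now show that, unless $\mathrm P=\mathrm{NP}$, this requirement cannot be removed.

**Theorem 5.** *Fix a rational $\gamma>0$. Under Assumptions 1 and 2, deciding whether the optimal value of (P) is at most a given number is strongly NP-hard. This holds even if the durations are independent, each $u_i$ has two pieces with slopes in $[1,1+\gamma]$, and each $o_i$ has at most three pieces.*

Before the proof, we describe the construction. The likely outcomes confine each appointment to two adjacent dates. For each edge of a graph, a rare long duration makes one job run until the appointment of another. The kink of the underage cost then rewards these two jobs for making different choices.

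**Proof of Theorem 5.** We reduce from unweighted Max-Cut (Garey et al. [1976]). Let the graph have vertex set $\{2,\dots,n\}$ and $m\ge1$ edges.

*The instance.* Put

$$N=\lceil (n+1)/\gamma\rceil,\qquad a_i=N+n+2-i,\qquad b_i=4n-2i.$$

Put $d_i=1$ for $i<n$ and $d_n=a_n$. Define

$$u_i(t)=a_it-2\min(t,1),\qquad o_i^0(t)=d_i\big[(t-b_i)^++(t-b_i-1)^+\big].$$

All underage slopes lie in $[N,N+n+1]$, so dividing all costs by $N$ at the end places them in $[1,1+\gamma]$. The overage costs will be small perturbations of the $o_i^0$.

The durations are independent. The first is 0 or $4n+1$ with equal probability. For $j\ge2$, we let $p_j=2(k-j)$ with probability $\varepsilon$ for each edge $\{j,k\}$ with $k>j$, and $p_j=0$ otherwise. The number $\varepsilon$ is chosen below. Put $\eta=m\varepsilon$.

By Lemma 1 we may consider integer schedules only. Write $A_i=2(i-1)+x_i$ for $2\le i\le n+1$, and call $\{0,1\}^n$ the *cube*. Let $Z(x,p)\ge0$ be the cost of outcome $p$ under the functions $u_i$ and $o_i^0$. The idle times $I_i=S_{i+1}-S_i-p_i$ are integers, so summation by parts gives

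$$\sum_iu_i(I_i)=\sum_id_iS_{i+1}-\sum_ia_ip_i-2\,\big|\{i:I_i\ge1\}\big|. \tag{7}$$

*Outcomes with $p_2=\dots=p_n=0$.* Let $Z_0(x)$ be the average of $Z$ over the two values of $p_1$. If $p_1=0$, then (7) and $S_{i+1}\ge A_{i+1}$ give

$$Z\ge\sum_id_i(2i+x_{i+1})-2n.$$

If $p_1=4n+1$, job $i+1$ waits at least $b_i+1-x_{i+1}$, so

$$Z\ge\sum_id_i\big[(1-x_{i+1})^++(-x_{i+1})^+\big].$$

Both bounds are equalities on the cube. Since $y+(1-y)^++(-y)^+=1+\operatorname{dist}(y,[0,1])$, with $\beta=\frac12\sum_id_i(2i+1)-n$ we obtain

$$Z_0(x)=\beta\ \text{ on the cube},\qquad Z_0(x)\ge\beta+\tfrac12\ \text{ at all other integer }x. \tag{8}$$

*Outcomes with a single edge.* Let $x$ be in the cube, and let $e=\{j,k\}$ be an edge with $j<k$. Suppose $p_j=2(k-j)$ and all other durations among $p_2,\dots,p_n$ are zero. Let $Z_e(x)$ be the average of $Z$ over $p_1$.

If $p_1=4n+1$, there is no idle time, and each wait depends on a single binary variable. So $Z$ is affine on the cube.

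If $p_1=0$, then $S_l=A_l$ for $2\le l\le j$ and for $l>k$, while

$$S_l=2(k-1)+x_j\quad(j<l<k),\qquad S_k=2(k-1)+\max(x_j,x_k).$$

All waits are at most $2n\le b_i$, so there is no overage cost. We have $I_i\ge1$ for $i<j$ and for $i\ge k$, $I_i=0$ for $j\le i<k-1$, and $I_{k-1}=(x_k-x_j)^+\in\{0,1\}$. Since $d_{k-1}=1$, equation (7) gives

$$Z=\text{affine}+\max(x_j,x_k)-2(x_k-x_j)^+=\text{affine}-\tfrac12|x_j-x_k|.$$

Let $\operatorname{cut}(x)$ be the number of edges $\{j,k\}$ with $x_j\ne x_k$. Averaging over $p_1$ and summing over the edges, we get on the cube

$$\sum_eZ_e(x)=\kappa+\sum_{i=1}^n\ell_ix_{i+1}-\tfrac14\operatorname{cut}(x). \tag{9}$$

The numbers $\kappa$ and $\ell_i$ are polynomially bounded multiples of $\frac14$. They can be read off from the formulas above and do not depend on $\varepsilon$.

*Cancelling the linear term.* Choose a polynomially bounded integer $Q\ge1$ such that $Q\ge2\sum_i|\ell_i|$ and $Q\ge Z(x,p)$ for all $x$ in the cube and all $p$ in the support. The support does not depend on $\varepsilon$. Set

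$$\varepsilon=\frac1{32Qm^2},\qquad \psi_i(t)=\min\{(t-b_i)^+,1\},\qquad o_i=o_i^0+2\varepsilon\ell_i\psi_i.$$

The slopes of $o_i$ are $0$, $d_i+2\varepsilon\ell_i$ and $2d_i$. Since $|2\varepsilon\ell_i|\le1\le d_i$, Assumption 2 holds. The perturbation changes the cost of any outcome by at most $\varepsilon Q$.

The event $p_2=\dots=p_n=0$ has probability at least $1-\eta$. We also have $0\le\beta\le Q$ and $\varepsilon Q\le\eta Q\le\frac1{32}$. By (8), a schedule off the cube costs at least

$$(1-\eta)(\beta+\tfrac12)-\varepsilon Q\ \ge\ \beta+\tfrac{13}{32},$$

whereas one on the cube costs at most $\beta+\eta Q+\varepsilon Q\le\beta+\frac1{16}$. So the optimum is attained on the cube.

Each single-edge value of $(p_2,\dots,p_n)$ has probability at least $\varepsilon(1-\eta)$. Consider the law that gives mass $\varepsilon$ to each of these values and mass $1-\eta$ to zero. The true law is within total variation distance $m\varepsilon\eta=\eta^2$ of it. Hence, on the cube,

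$$\Big|\mathbb EZ-(1-\eta)\beta-\varepsilon\sum_eZ_e(x)\Big|\le Q\eta^2.$$

When $p_2=\dots=p_n=0$, the average over $p_1$ of $\psi_i(S_{i+1}-A_{i+1})$ is $(1-x_{i+1})/2$. The expected perturbation is therefore within $\varepsilon\eta Q$ of $\varepsilon\sum_i\ell_i(1-x_{i+1})$. Put $\kappa'=(1-\eta)\beta+\varepsilon(\kappa+\sum_i\ell_i)$. Combining these estimates with (9) gives

$$\Big|g(A)-\kappa'+\frac\varepsilon4\operatorname{cut}(x)\Big|\le2Q\eta^2=\frac\varepsilon{16}\qquad\text{on the cube}.$$

Thus the graph has a cut with at least $r$ edges if and only if the optimal value is at most $\kappa'-\varepsilon r/4+\varepsilon/8$. All numerators and denominators in the instance are polynomially bounded, so the hardness is strong. □

## 5 Final Remarks

We have shown that the slope condition (1) is unnecessary at every job that has a linear underage cost and separates the durations into two independent groups. At such a job, the best way to postpone is to hold the next job until a fixed date, and it costs no more to announce that date as the appointment.

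The independence in Assumption 3 cannot be omitted from Theorem 1. Take the costs of the example in Section 3 with $M>3$, and let $(p_1,p_2)$ be $(0,2)$ or $(1,0)$ with equal probability. Under any schedule, the two values of $C_2$ differ by at least one, so the cost is at least $M/2$. The relaxation can start job 2 at time 2 after seeing $p_1=1$, so $G(0,2)\le3/2$.

For independent durations and nonlinear underage costs, Theorem 3 still yields an approximation. Suppose $\underline u_i>0$ for all $i\in K$, and replace $u_i(t)$ by $\underline u_it$ at these indices. No new index becomes critical, and the cost of every schedule falls by a factor of at most $\max_{i\in K}\bar u_i/\underline u_i$. Solving the modified problem gives a schedule within this factor of the optimum. Theorem 5 rules out an exact polynomial algorithm even when the factor is close to one, unless $\mathrm P=\mathrm{NP}$. We leave open whether a guarantee independent of the slopes is possible.
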